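# NEARLY PERIODIC PARTICIPATION WITH FULL PRIVACY AMPLIFICATION: THE OPTIMAL STALENESS OF PRIVATE FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error feedback benefits when clients return at regular intervals, while privacy amplification needs their return times to be unpredictable. Random allocation is a compromise: a client takes part once in each cycle of $K$ rounds, so its gaps range from $1$ to $2K-1$. We determine how much of this irregularity is necessary. Let $\sigma$ be the noise multiplier, $\alpha$ the Rényi order and $\beta=\alpha/\sigma^2$. For $\log K\le\alpha\le\sigma^2$, we construct a schedule whose gaps all lie within $O(1+\beta\log K)$ of $K$. Its Rényi privacy loss is within any fixed factor $1+\gamma$ of the best once-per-cycle schedule, for every training length and arbitrary client state. Matching lower bounds show that, up to one round, the least staleness compatible with full amplification is $K+\Theta(\beta\log K)$, and the least root-mean-square deviation of the gaps is $\Theta(\beta\sqrt{\log K})$. Schedules that drift like a random walk need steps of order $\sqrt{\beta K}$. We also determine the privacy cost below these thresholds, up to constants in the exponent.

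## 1 INTRODUCTION

In federated learning with sparsified updates, a client keeps the coordinates it did not send and adds them to a later update. This residual ages while the client is absent, and old residuals slow convergence (Li & Li, 2023). With one participation per $K$ rounds on average, the freshest schedule is periodic. It also gives a battery-powered device the longest guaranteed rest between uploads.

Differential privacy (DP) favors the opposite. If an observer cannot tell when a client took part, the Rényi privacy loss can fall by a factor of $K$. A periodic schedule with a secret offset does not keep this gain, because the observer can pool evidence about the offset across cycles.

The CERF algorithm (Anonymous, 2026) handles this conflict by redrawing the offset in every cycle. This keeps the amplification and caps the gaps at $2K-1$, but a typical gap still differs from $K$ by a constant fraction of $K$. It leaves open how close to periodic a schedule can be without giving up amplification.

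We answer this question for Rényi DP (RDP) at orders $\alpha\ge\log K$. These are the orders used to certify $(\epsilon,\delta)$-DP when $\epsilon\le2$ and $\delta\le1/K$. The results are as follows.

- We introduce *multiscale allocation*. Each cycle is exactly a random allocation, but offsets drift slowly between cycles. For $\beta\le1$, moving $O(1+\beta\log K)$ rounds per cycle gives essentially the privacy of redrawing the offset, for any adaptive algorithm with stateful clients (Theorem 1).
- We prove lower bounds for all schedules (Theorem 2). They show that multiscale allocation is simultaneously optimal, up to constant factors, in how far the longest gap, the shortest gap and the typical gap deviate from $K$ (Theorem 3).
- At the noise level of CERF's privacy theorem, with at least $K$ cycles, the staleness bound falls from $2K-1$ to $K+O(\log K)$. With at least $C\epsilon K\log K$ cycles, gaps of $K-1$, $K$ and $K+1$ suffice (Corollary 1).

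## 2 RELATED WORK

Amplification by Poisson sampling is analyzed in (Mironov et al., 2019), and by random allocation in (Feldman & Shenfeld, 2025; Dong et al., 2025). In (Choquette-Choo et al., 2025), one random offset is reused in every cycle. In (Dong & Özgür, 2026), sampling schemes are compared at a fixed expected number of participations. In (Dong & Ganesh, 2026; McKenna & Ganesh, 2026), particular schemes with a minimum separation are analyzed. We know of no earlier result that optimizes amplification over all schedules with constrained gaps.

The closest mathematical work concerns hidden paths. In (Benjamini et al., 1998), walks with bounded steps are made hard to predict. In (Häggström & Mossel, 1998), this is done by superposing random drifts on geometric time scales, and (Hoffman, 1998) shows that the resulting predictability is optimal. Our construction borrows that superposition. In (Arias-Castro et al., 2008; Chatterjee & Zeitouni, 2018), a lattice path is detected in Gaussian noise, and impossibility is proved by counting the intersections of two copies of such a walk.

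RDP requires a joint moment of $\alpha$ copies, over an unbounded horizon. Reducing it to pairs by Hölder's inequality would cost a further factor $\log K$. We avoid this loss by tracking three-copy interactions separately, an issue that also arises for polymer moments (Cosco & Zeitouni, 2023). Our lower bounds use two classical ideas: near-maximal slope forces near-linearity (Bates et al., 1999), and squared deviations from linearity are summable over scales (Dorronsoro, 1985).

Table 1: Participation schemes for $\log K\le\alpha\le\sigma^2$.

| Scheme | Gaps | Amplification in long runs |
|---|---|---|
| Fixed secret offset | $K$ | lost |
| Poisson sampling | unbounded | full |
| Random allocation | $1$ to $2K-1$ | full |
| Random-walk offset | typically $K\pm w$ | full only if $w=\Omega(\sqrt{\beta K})$ |
| Multiscale allocation | $K\pm O(1+\beta\log K)$ | full |

## 3 SYSTEM MODEL AND PROBLEM FORMULATION

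### 3.1 SYSTEM MODEL

Training lasts $T=NK$ rounds, grouped into $N$ cycles of $K\ge2$ rounds. A *schedule* is a strictly increasing sequence of rounds
$$\tau_c=cK+x_c,\qquad c=0,\dots,N-1,$$
with integer offsets $x_c$ and $x_0,x_{N-1}\in\{0,\dots,K-1\}$. It is *once-per-cycle* if every offset lies in this range. Its indicator vector is $B\in\{0,1\}^T$, and its *gaps* are $G_c=\tau_{c+1}-\tau_c$. A *scheme* is a distribution over schedules, from which each client draws independently.

**Definition 1** (Slack and jitter). *The slack of a scheme is the least $w\ge0$ such that almost surely all gaps are at most $K+w$. Its jitter is $\big(\frac1N\mathbb E\sum_c(G_c-K)^2\big)^{1/2}$.*

Slack controls the largest age of a residual, and jitter controls its time-averaged age.

In round $t$ the scheduled clients $\mathcal W^t$ upload vectors $s_m^t$, and the aggregator releases
$$Y_t=\sum_{m\in\mathcal W^t}s_m^t+\mathcal N(0,\sigma^2I),\qquad \|s_m^t\|\le1. \tag{1}$$
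The clipping norm is normalized to one. An upload may depend on the client's data, coins and schedule, on public coins, and on earlier releases. This covers local training, shared masks and any residual added before clipping. We call such a rule an *algorithm*.

### 3.2 THREAT MODEL

Two datasets are adjacent if one is obtained from the other by making one client upload zeros. The observer sees all releases and public coins and may know everything about the other clients. It does not see the target's schedule or the cohort sizes, and the noise in (1) does not depend on them.

An algorithm is $(\alpha,\rho)$-RDP if the laws of its releases on adjacent datasets have Rényi divergence $D_\alpha\le\rho$ in both directions. This implies $\big(\rho+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP (Mironov, 2017).

Throughout, $\sigma\ge1$ and $\alpha\ge2$ is an integer. The symbols $C,C_0,C_1,K_0$ denote sufficiently large absolute constants, and
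$$\beta=\frac{\alpha}{\sigma^2},\qquad z=e^{1/\sigma^2}-1\le\frac2{\sigma^2},\qquad \rho^\star=\frac{\alpha zN}{2K}\le\frac{\beta N}K.$$

## 4 PROPOSED SOLUTION

### 4.1 MULTISCALE ALLOCATION

For a point $S$ on the circle $\mathbb R/2K\mathbb Z$, let $|S|\in[0,K]$ be its distance from $0$.

**Algorithm 1** Multiscale allocation for one client

**Require:** speed $a<K$, base width $\ell_0\le K$

1. Set $J=\lceil\log_2(K/a)\rceil$, and $\ell_j=a2^j$ for $1\le j<J$.
2. For each level $0\le j<J$, draw independent *nodes* $V_j(0),V_j(2^j),V_j(2\cdot2^j),\dots$ uniformly from $[0,\ell_j]$. Interpolate $V_j$ linearly between them.
3. Draw independent nodes $V_J(0),V_J(2^J),\dots$ uniformly from the circle. Interpolate at constant speed along the shorter arc.
4. In cycle $c$, set $S_c=\sum_{j=0}^JV_j(c)\bmod 2K$ and use the offset $x_c=\lfloor|S_c|\rfloor$.

The client stores only two nodes per level.

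### 4.2 DESIGN CHOICES

The top level is rotation invariant, so each $x_c$ is uniform on $\{0,\dots,K-1\}$. Within any one cycle, the cohorts therefore have the same law as under random allocation.

The other levels make independent copies of a schedule separate quickly at every distance. Heuristically, $\alpha$ copies that stay within $\ell$ rounds of each other add about $\beta/\ell$ per copy and cycle to the exponent in (2) below. Staying that close costs about $a/\ell$ in log-probability, so a speed $a$ of order $\beta$ should suffice at every scale. The speeds of the levels add up to about $a\log K$ in the worst case and $a\sqrt{\log K}$ typically.

## 5 THEORETICAL ANALYSIS

### 5.1 PRIVACY GUARANTEE

A client's residual depends on its past schedule, which is now correlated with its future schedule. Privacy therefore cannot be composed cycle by cycle. For independent draws $B^1,\dots,B^\alpha$ from a scheme, define
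$$\rho_\alpha=\frac1{\alpha-1}\log\mathbb E\exp\Big(\frac1{\sigma^2}\sum_{i<k}\langle B^i,B^k\rangle\Big). \tag{2}$$

**Lemma 1** (Exact accounting). *Under any scheme, every algorithm is $(\alpha,\rho_\alpha)$-RDP, and the algorithm that always uploads the scalar $1$ attains this value. Every once-per-cycle scheme, including random allocation, has $\rho_\alpha\ge(1-1/K)\rho^\star$.*

Formula (2) is standard (see Dong et al., 2025), and related reductions to scalar uploads appear in (Choquette-Choo et al., 2024; 2025). Appendix B derives the stateful version from two known Gaussian inequalities.

**Theorem 1** (Privacy of multiscale allocation). *Let $\gamma\in(0,1]$ and $L=\lceil\log_2K\rceil$. Set*
$$a=\max\Big\{\frac1K,\ \frac{1600\,z(\alpha+L)}{\gamma}\Big\},\qquad \ell_0=ae^{10\beta},$$
*and suppose $\ell_0\le K$. For every $N$, Algorithm 1 satisfies*
$$\rho_\alpha\le(1+\gamma)\rho^\star,\qquad |G_c-K|\le\lceil \ell_0+2aL\rceil\quad\text{for all }c,$$
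*and its jitter is at most $1+\ell_0+a\sqrt{2L}$.*

**Corollary 1.** *Let $N\ge K\ge K_0$, $\epsilon\le2$ and $\delta\le1/K$. Suppose the noise meets the requirement of (Anonymous, 2026, Theorem 1), namely $\sigma\ge4$ and*
$$\sigma^2\ge\frac{4T(\epsilon+2\log(1/\delta))}{K^2\epsilon^2}.$$
*Then multiscale allocation makes every algorithm $(\epsilon,\delta)$-DP with all gaps within $\lceil C\epsilon(K/N)\log K\rceil$ of $K$.*

Both statements are proved in Appendix C.

### 5.2 LOWER BOUNDS FOR ALL SCHEDULES

**Theorem 2** (Privacy cost of regularity). *Let $N\ge K$ and $w\ge1$. A scheme satisfies*
$$\rho_\alpha\ge N/F-C\log K \tag{3}$$
*in each of the following cases.*

*(a) All gaps are at most $K+w$, or all gaps are at least $K-w$, and $F=\exp(C(1+w/\beta))$.*

*(b) The jitter is at most $w$, and $F=\exp(C(1+w^2/\beta^2))$.*

*(c) $\mathbb E(x_{c+m}-x_c)^2\le w^2m$ for all $c,m$, and $F=C(1+w^2/\beta^2)$.*

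*In cases (a) and (b), also*
$$\rho_\alpha\ge N\big(\beta/2-2\log(22w)-2\big). \tag{4}$$
*If the scheme makes every algorithm $(\epsilon,\delta)$-DP with $\delta\le1/8$, then (3) holds with $\epsilon$ in place of $\rho_\alpha$ and $\sigma^{-2}$ in place of $\beta$.*

Appendix D contains the proof.

**Remark 1.** Case (c) describes offsets that spread no faster than a random walk with steps of size $w$. In long runs, such a scheme needs $w=\Omega(\sqrt{\beta K})$ to reach $\rho_\alpha=O(\rho^\star)$ when $\beta\le1$. The long memory of Algorithm 1 is what makes logarithmic steps possible.

## 6 STALENESS AND PRIVACY TRADE-OFF

Call a scheme *fully amplifying* if $\rho_\alpha\le2\rho^\star$. Let $w^\star$ and $\bar w^\star$ be the infima of the slack and the jitter over all fully amplifying schemes.

**Theorem 3** (Optimal staleness). *Let $N\ge K\ge K_0$, $\alpha\ge\log K$ and $\beta\le\frac1{20}\log K$. Then*
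$$\tfrac1C\big(\beta\log K+e^{\beta/8}\big)\ \le\ 1+w^\star\ \le\ C\big(\beta\log K+e^{11\beta}\big),$$
$$\tfrac1C\big(\beta\sqrt{\log K}+e^{\beta/8}\big)\ \le\ 1+\bar w^\star\ \le\ C\big(\beta\sqrt{\log K}+e^{11\beta}\big).$$
*The first line also holds if slack is defined by the minimum separation $G_c\ge K-w$. Multiscale allocation attains all these upper bounds at once. In particular, for $\beta\le1$,*
$$1+w^\star=\Theta(1+\beta\log K),\qquad 1+\bar w^\star=\Theta\big(1+\beta\sqrt{\log K}\big).$$

**Corollary 2** (Trade-off curve). *Let $K\ge K_0$, $\log K\le\alpha\le\sigma^2$ and $w\ge C$. For all sufficiently large $N$, the least value of $\rho_\alpha/N$ is*
$$\Theta(\beta/K)+e^{-\Theta(w/\beta)}\quad\text{over schemes of slack at most }w,$$
$$\Theta(\beta/K)+e^{-\Theta(w^2/\beta^2)}\quad\text{over schemes of jitter at most }w.$$

Appendix E deduces both results from Theorems 1 and 2.

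**Remark 2.** Hiding a client in a fixed window of $w$ rounds reduces its privacy loss by a factor of about $w$. Corollary 2 shows that the same slack can reduce it exponentially in $w$, until the full factor $K$ is reached.

## 7 LIMITATIONS

The thresholds are tight for RDP at orders $\alpha\ge\log K$. They are not shown to be tight at smaller orders or for $(\epsilon,\delta)$-DP. For $N=K$ and constant $\sigma$ and $\delta\le1/8$, our results place the slack needed for constant $\epsilon$ between order $\log K$ and order $\log^2K$.

The constants are too large for direct use, and Corollary 1 concerns runs with many cycles. Schedules must stay hidden from the observer, and clients must be available wherever their offsets drift. We bound staleness but do not measure its effect on model accuracy.

## 8 CONCLUSION

Regular participation and privacy amplification are almost compatible. A schedule can keep every gap within logarithmically many rounds of its period and still match the Rényi privacy of random allocation, even with error feedback. Theorem 3 identifies the irregularity that cannot be removed. Numerical accounting for short runs and fixed cohort sizes are natural next steps.

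## A NOTATION

| Symbol | Meaning |
|---|---|
| $K$, $N$, $T$ | Cycle length, number of cycles, number of rounds |
| $x_c$, $G_c$, $B$ | Offset, gap, indicator vector of a schedule |
| $\sigma$, $\mu=1/\sigma$ | Noise multiplier and its inverse |
| $\alpha$, $\beta$, $z$ | Rényi order, $\alpha\mu^2$, $e^{\mu^2}-1$ |
| $a$, $\ell_0$, $J$ | Speed, base width and top level in Algorithm 1 |

## B EXACT ACCOUNTING

### B.1 SUPPORTING LEMMAS

**Lemma 2** (Kahane, 1985). *Let $(X_b)$ and $(X'_b)$ be finite centered Gaussian vectors with $\mathbb EX_bX_{b'}\le\mathbb EX'_bX'_{b'}$ for all $b,b'$. Let $q_b>0$, and let $f$ be convex on $(0,\infty)$ with at most polynomial growth at $0$ and $\infty$. Then*
$$\mathbb Ef\Big(\sum_bq_be^{X_b-\mathbb EX_b^2/2}\Big)\le\mathbb Ef\Big(\sum_bq_be^{X'_b-\mathbb E(X'_b)^2/2}\Big).$$

**Lemma 3** (Chen, 2023, Theorem 1). *Let $\xi$ be a standard Gaussian vector and let $\psi$ be convex with $\mathbb Ee^{\lambda\psi(\xi)}<\infty$ for all $\lambda>0$. Then $\Phi(\lambda)=\lambda^{-1}\log\mathbb Ee^{\lambda\psi(\xi)}$, with $\Phi(0)=\mathbb E\psi(\xi)$, is convex on $\mathbb R$.*

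### B.2 PROOF OF LEMMA 1

Let $P$ and $Q$ be the laws of the releases with the target present and zeroed. The functional $\int P^\alpha Q^{1-\alpha}$ is jointly convex. We may therefore condition on all public and local coins and on the other clients' schedules.

The other clients' uploads are then functions of earlier releases. Subtracting them and dividing by $\sigma$ is a bijection on transcripts. After this change, the releases $Z_t$ are independent standard Gaussians under $Q$, and
$$\Lambda=\frac{dP}{dQ}=\sum_b\Pr[B=b]\prod_t\exp\big(\langle u_t^b,Z_t\rangle-\|u_t^b\|^2/2\big),$$
where $u_t^b$ is a function of $Z_{<t}$ with $\|u_t^b\|\le\mu b_t$.

Let the $\xi_t$ be fresh standard normal scalars. Working from the last round to the first, replace the factor of round $t$ by $\exp(b_t(\mu\xi_t-\mu^2/2))$. At this step, conditioning on $Z_{<t}$ and $\xi_{>t}$ fixes all other factors. Since $\langle u_t^b,u_t^{b'}\rangle\le\mu^2b_tb'_t$, Lemma 2 applies. For $\lambda\in\{\alpha,1-\alpha\}$ we obtain
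$$\mathbb E_Q\Lambda^\lambda\le\mathbb E\Lambda_*^\lambda,\qquad \Lambda_*=\mathbb E_B\exp\big(\mu\langle B,\xi\rangle-\mu^2N/2\big).$$
Here $\Lambda_*$ is the likelihood ratio for the constant scalar upload. Expanding the power and integrating over $\xi$ gives $\log\mathbb E\Lambda_*^\alpha=(\alpha-1)\rho_\alpha$.

The function $\psi=\log\Lambda_*$ is convex and Lipschitz in $\xi$, and $\Phi(1)=0$. By Lemma 3, $\Phi(\lambda)/(\lambda-1)$ is nondecreasing. Its value at $\alpha$ is $\rho_\alpha/\alpha$. Its value at $1-\alpha$ is $\log\mathbb E\Lambda_*^{1-\alpha}/(\alpha(\alpha-1))$. Hence $D_\alpha(Q\|P)\le\rho_\alpha$ as well.

The same monotonicity gives $\rho_\alpha\ge\alpha\rho_2/2$. Two copies of a once-per-cycle schedule agree on a given set $A$ of cycles with probability at least $K^{-|A|}$. Thus
$$e^{\rho_2}=\mathbb E\prod_c\big(1+z\mathbf 1\{x_c^1=x_c^2\}\big)\ge(1+z/K)^N.$$
Finally, $\log(1+z/K)\ge(1-1/K)z/K$ because $z\le2$. □

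## C PRIVACY ANALYSIS

### C.1 SUPPORTING LEMMAS

**Lemma 4** (Finner, 1992). *Let the $f_c\ge0$ be functions of independent random variables, each of which is used by at most $m$ of the functions. Then $\mathbb E\prod_cf_c\le\prod_c(\mathbb Ef_c^m)^{1/m}$.*

The next lemma is in the spirit of Suen's inequality (Janson, 1998).

**Lemma 5** (Weak interactions). *Let $\xi_1,\dots,\xi_\alpha$ be independent. For each $A\subseteq[\alpha]$ of size $2$ or $3$, let $h_A\ge0$ be a function of $(\xi_i)_{i\in A}$. Suppose $\sum_{A\ni i}\|h_A\|_\infty\le\theta$ for every $i$. Then*
$$\log\mathbb Ee^{\sum_Ah_A}\le\sum_A\mathbb E(e^{h_A}-1)+e^{5\theta}\sum_{\{A,A'\}}\mathbb E[h_Ah_{A'}],$$
*where the last sum is over unordered pairs of distinct intersecting sets.*

*Proof.* Add the terms one at a time. When $h_A$ is added, write the sum of the earlier terms as $H'+H''$, where $H'$ collects those whose sets meet $A$. Since $\log(1+u)\le u$ and $H'\ge0$, the logarithm increases by at most
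$$\mathbb E\big[(e^{h_A}-1)e^{H'}e^{H''}\big]\big/\mathbb Ee^{H''}.$$
We have $h_A+H'\le3\theta$, so
$$(e^{h_A}-1)e^{H'}\le(e^{h_A}-1)+e^{3\theta}h_AH'.$$
The first summand is independent of $H''$ and contributes $\mathbb E(e^{h_A}-1)$.

Now take a term $h_{A'}$ of $H'$. The terms of $H''$ that meet $A'\setminus A$ total at most $2\theta$, and the rest are independent of $h_Ah_{A'}$. Therefore
$$\mathbb E[h_Ah_{A'}e^{H''}]\le e^{2\theta}\,\mathbb E[h_Ah_{A'}]\,\mathbb Ee^{H''}.$$
Summing over $A'$ and $A$ proves the lemma. □

### C.2 PROOF OF THEOREM 1

Since $1/K\le a<K$, we have $1\le J\le2L$.

**Gaps.** From one cycle to the next, level $0$ moves by at most $\ell_0$ and each other level by at most $a$. The moves of different levels are independent and symmetric. The map $S\mapsto|S|$ is $1$-Lipschitz, and $|\lfloor u\rfloor-\lfloor v\rfloor|\le\lceil|u-v|\rceil$. This gives the bounds on the gaps and the jitter.

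**Reduction to one cycle.** Take $\alpha$ independent copies of the schedule. Let $\mathbb E_j$ denote conditional expectation given the levels above $j$ of all copies, so $\mathbb E_J=\mathbb E$. Put $m_0=1$ and $m_j=2^{j+1}$ for $j\ge1$. For each cycle $c$, define
$$U_{-1}(c)=\mu^2\sum_{i<k}\mathbf 1\{x_c^i=x_c^k\},\qquad U_j(c)=\frac1{m_j}\log\mathbb E_je^{m_jU_{j-1}(c)}.$$
The variable $U_{j-1}(c)$ depends only on the values of levels $j,\dots,J$ at cycle $c$. A node of level $j$ affects at most $m_j$ cycles. Lemma 4 therefore gives
$$\mathbb E_je^{\sum_cU_{j-1}(c)}\le e^{\sum_cU_j(c)}.$$
Iterating yields $(\alpha-1)\rho_\alpha\le\sum_cU_J(c)$. We fix $c$, drop it from the notation, and prove
$$U_J\le(1+\gamma)\binom\alpha2\frac zK. \tag{5}$$

**Collision probabilities.** Put $\pi_j=4/\max\{\ell_0,a2^j\}$. Given the levels above $j$, a copy takes any specified offset with probability at most $\pi_j$. Indeed, an offset corresponds to a subset of the circle of length $2$. For $j<J$, the variable $V_j(c)$ has density at most $2/\ell_j$ on an interval of length at most $K$, and we may use either level $0$ or level $j$. For $j=J$, the probability is $1/K\le\pi_J$.

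Let $p_{-1}^{ik}=\mathbf 1\{x^i=x^k\}$ and $p_j^{ik}=\mathbb E_jp_{-1}^{ik}\le\pi_j$. For distinct $i,k,l$, condition on copy $i$ and use the independence of copies $k$ and $l$. This gives
$$\mathbb E_{j'}\big[p_{j-1}^{ik}p_{j-1}^{il}\big]\le\pi_{j'}^2\qquad(0\le j\le j'\le J). \tag{6}$$

**Induction claim.** Put $g=32z/a$. The choice of $a$ ensures $g(\alpha+J)\le\gamma/25$. Define
$$z_j=ze^{gj}\le2z,\qquad y_j=z^2\big(3e^{5\beta}(5/4)^j+86\cdot2^j\big).$$
We claim that for $0\le j\le J$,
$$U_j\le z_j\sum_{i<k}p_j^{ik}+\sum_{|A|=3}t_j^A,\qquad \mathbb E_{j'}t_j^A\le y_j\pi_{j'}^2\quad\text{for all }j'\ge j, \tag{7}$$
where $t_j^A\ge0$ depends only on the levels above $j$ of the copies in $A$.

We first record a bound on the triple terms. The quantity $\max\{\ell_0,a2^j\}^2$ is at least $a^24^j$. It is also at least $\ell_0^{1/2}(a2^j)^{3/2}=a^2e^{5\beta}2^{3j/2}$. Since $5/2\le2^{3/2}$,
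$$2^{j+2}y_j\pi_j^2\le(192+5504)\frac{z^2}{a^2}\le6g^2. \tag{8}$$

**Base case.** Apply Lemma 5 to the level-$0$ variables, with $h_{ik}=\mu^2p_{-1}^{ik}$, no triple terms, and $\theta=\beta$. Here $e^{h_{ik}}-1=zp_{-1}^{ik}$. Each triple of copies contains three pairs of intersecting pairs, so (6) gives (7) for $j=0$.

**Inductive step.** Let $j\ge1$ and condition on the levels above $j$. Apply Lemma 5 to the level-$j$ variables, with
$$h_{ik}=m_jz_{j-1}p_{j-1}^{ik},\qquad h_A=m_jt_{j-1}^A.$$
We have $h_{ik}\le2^{j+1}\cdot2z\cdot4/(a2^{j-1})=g$, and $h_A\le6g^2$ by (7) and (8). Since $\alpha g+3\alpha^2g^2\le1/20$, we may take $\theta=1/20$. After division by $m_j$, the bound of Lemma 5 has three kinds of terms.

1. A single pair contributes at most $e^gz_{j-1}p_j^{ik}=z_jp_j^{ik}$.
2. Single triples, together with all products involving a triple, contribute at most $(e^\theta+3\theta e^{5\theta})\sum_A\mathbb E_jt_{j-1}^A$. The factor is at most $5/4$.
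3. Two distinct intersecting pairs contribute $e^{5\theta}m_jz_{j-1}^2\,\mathbb E_j[p_{j-1}^{ik}p_{j-1}^{il}]$.

Let $t_j^A$ be $\frac54\mathbb E_jt_{j-1}^A$ plus the three terms of the last kind with $\{i,k,l\}=A$. By (6), for $j'\ge j$,
$$\mathbb E_{j'}t_j^A\le\big(\tfrac54y_{j-1}+32\cdot2^jz^2\big)\pi_{j'}^2\le y_j\pi_{j'}^2.$$
This proves (7).

**Conclusion.** At the top level, $p_J^{ik}=1/K$. By (8) and $2^J\ge K/a$, we have $y_J\pi_J^2\le48gz/K$. Hence
$$U_J\le\binom\alpha2\frac zK\big(e^{gJ}+16\alpha g\big)\le\binom\alpha2\frac zK\big(1+16g(\alpha+J)\big),$$
which implies (5). □

### C.3 PROOF OF COROLLARY 1

Take $\gamma=1/2$ and $\alpha=\lceil1+2\log(1/\delta)/\epsilon\rceil\ge\log K$. The noise condition gives $\beta\le\epsilon K/(2N)\le1$. Thus $a\le\max\{1/K,C\beta\}$ and $\ell_0\le K$, and Theorem 1 gives the gap bound.

Since $\sigma\ge4$, we have $z\le1.04/\sigma^2$, so $\rho_\alpha\le\frac32\rho^\star\le\epsilon/2$. The conversion to $(\epsilon,\delta)$-DP adds at most $\epsilon/2$. □

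## D LOWER BOUND ANALYSIS

### D.1 FROM SHORT DESCRIPTIONS TO PRIVACY LOSS

Let $E$ be an event about the schedule. Restrict all $\alpha$ copies in (2) to $E$ and apply Jensen's inequality. Since $\alpha/(\alpha-1)\le2$,
$$\rho_\alpha\ge\frac\beta2\big\|\mathbb E[B\mid E]\big\|^2-2\log\frac1{\Pr[E]}. \tag{9}$$
We will find events that are cheap to describe and confine many participations to few rounds.

**Definition 2.** *A scheme is $(\eta,s_0)$-traceable if there are sets $\mathcal H_s\subset\mathbb R^T$, indexed by the integers $s\ge s_0$, such that:*

- *$|\mathcal H_s|\le Ke^{C_0s}$, and $\|h\|^2\le C_0\eta s$ for all $h\in\mathcal H_s$;*
- *with probability at least $1/2$, some $s\ge s_0$ and $h\in\mathcal H_s$ satisfy $\langle h,B\rangle\ge s$.*

The constant $C_0$ is fixed by Lemmas 7 to 9. In each of them, the size bound follows because $h$ is determined by $x_0$ and $O(s)$ further bits.

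**Lemma 6.** *Let $s_0\ge1$ and $C_1=2C_0(2C_0+3)$. A $(\beta/C_1,s_0)$-traceable scheme has $\rho_\alpha\ge s_0-2\log(2K)$. If a $(\mu^2/C_1,s_0)$-traceable scheme makes every algorithm $(\epsilon,1/8)$-DP, then $\epsilon\ge s_0-\log(16K)$.*

*Proof.* The weights $2^{-s}/|\mathcal H_s|$, one for each pair $(s,h)$, sum to at most $1$. So some event $E=\{\langle h,B\rangle\ge s\}$ has probability at least $2^{-s-1}/|\mathcal H_s|$. By Cauchy–Schwarz,
$$\|\mathbb E[B\mid E]\|^2\ge s^2/\|h\|^2\ge s/(C_0\eta).$$
With $\eta=\beta/C_1$, inequality (9) gives
$$\rho_\alpha\ge(2C_0+3)s-2(C_0+1)s-2\log(2K)=s-2\log(2K).$$

For the second claim, use the constant scalar upload. After removing the other clients and rescaling, the observation is $y=\mu B+\xi$ when the target is present and $y=\xi$ otherwise. Consider the event that $\langle h,y\rangle\ge\mu s$ for some $s\ge s_0$ and $h\in\mathcal H_s$. With the target present, it has probability at least $1/4$. Otherwise its probability is at most
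$$\sum_{s\ge s_0}Ke^{C_0s}e^{-\mu^2s/(2C_0\eta)}\le2Ke^{-s_0}.$$
Hence $1/4\le2Ke^{\epsilon-s_0}+1/8$. □

Below, $\eta>0$ is arbitrary, $w\ge1$ and $N\ge K$. We set $x_N=x_{N-1}$. A *block* is an interval of cycles $I=[u,u+|I|)$. Its *slope* is $v(I)=(x_{u+|I|}-x_u)/|I|$, and its *chord* is the affine function that agrees with $x$ at $u$ and $u+|I|$.

### D.2 BOUNDED GAPS

**Lemma 7.** *In case (a), let $R=\lceil8w/\eta\rceil$ and $M=2^{6R}$. If $N\ge M$, the scheme is $(\eta,N/M)$-traceable.*

*Proof.* We treat $x_{c+1}-x_c\le w$. For the other case, describe $-x$ in the same way.

Split the first $PM$ cycles into $P=\lfloor N/M\rfloor\ge N/(2M)$ *root blocks* of length $M$. The deficits $w-(x_{c+1}-x_c)$ are nonnegative and total at most $wN+K\le2wN$. So $w-v(I)$ averages at most $4w$ over the roots, and at least half of the roots have slope at least $-7w$. Call these roots *good*, and fix one.

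*Flat blocks.* For a dyadic sub-block $I$ of the root, put
$$\phi(I)=v(I)-\eta\,\mathrm{depth}(I),\qquad \mathrm{depth}(I)=\log_2(M/|I|).$$
Call $I$ *flat* if no dyadic sub-block of $I$ has a larger value of $\phi$. For any $I$, let $I^*$ maximize $\phi$ among the dyadic sub-blocks of $I$, including $I$ itself. Then $I^*$ is flat.

On a flat block $I$, the offsets stay within $2\eta|I|$ of the chord. To see this, write a proper initial segment of $I$ as a union of dyadic blocks with distinct relative depths $d\ge1$. Each has slope at most $v(I)+\eta d$. So $x$ exceeds the chord by at most $\sum_d2^{-d}|I|\eta d\le2\eta|I|$. Final segments give the opposite inequality.

*Flat blocks branch.* The two halves $I_\pm$ of a flat block have slopes at most $v(I)+\eta$, and these slopes average $v(I)$. Both are therefore at least $v(I)-\eta$, so
$$\phi(I_\pm^*)\ge\phi(I_\pm)\ge\phi(I)-2\eta.$$
Let generation $0$ consist of $(\text{root})^*$, and give each block $I$ the two children $I_-^*$ and $I_+^*$. A block of generation $n$ has $\phi\ge-7w-2\eta n$ and slope at most $w$. Its depth is therefore at most $R+2n$.

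The construction thus continues through generation $2R$, and all its blocks have length at least $2^R\ge\max\{2,1/\eta\}$. Generation $n$ consists of $2^n$ disjoint flat blocks.

*Choosing a generation.* Let $e_n$ be the average, over generation $n$, of the depth difference between a block and its parent. These averages telescope, so $\sum_{n=1}^{2R}e_n\le5R$. It follows that
$$\sum_{n=R+1}^{2R}\ \sum_{n'=1}^{n}2^{n'-n}e_{n'}\le10R.$$
Choose $n\in(R,2R]$ with $\sum_{n'\le n}2^{n'}e_{n'}\le10\cdot2^n$, and call the blocks of generation $n$ *leaves*. Let $s$ be the total number of leaves over all good roots. Then $s\ge P2^R\ge\max\{PR,N/M\}$.

*Description.* Record $x_0$ and the offsets at the root endpoints, rounded to multiples of $\eta M$. The average of $|v|$ over the roots is at most $5w$, so writing successive differences in unary takes $O(PR)$ bits. Record which roots are good and their chosen generations, in $O(PR)$ further bits.

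For each block $I$ up to the chosen generation, record its location and its two endpoint offsets rounded to multiples of $\eta|I|$.

- Generation $0$ takes $O(R)$ bits per root. Its depth is at most $R$, and all offsets in a good root lie within $8wM$ of the first.
- A parent's record determines $x$ on the parent $I$ to within $3\eta|I|$. So a child that is $d$ levels deeper takes $O(d)$ bits.

By the choice of generations, the whole description is $x_0$ and $O(s)$ bits.

*Test vector.* For a leaf $I$, let $A_I$ be the set of rounds $cK+y$ with $c\in I$ and $y$ within $3\eta|I|$ of the rounded chord. It contains the $|I|$ participations indexed by $I$, and $|A_I|\le7\eta|I|^2$. Let $h$ be the coordinatewise maximum of $\mathbf 1_{A_I}/|I|$ over the leaves. Then $\langle h,B\rangle\ge s$ and $\|h\|^2\le7\eta s$. □

### D.3 BOUNDED JITTER AND RANDOM-WALK DRIFT

**Lemma 8.** *In case (b), let $R=\lceil108w^2/\eta^2\rceil$ and $M=2^{3R}$. If $N\ge M$, the scheme is $(\eta,N/M)$-traceable.*

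*Proof.* With probability at least $1/2$, we have $\sum_c(x_{c+1}-x_c)^2\le2Nw^2$. Fix such a schedule, and put $P=\lfloor N/M\rfloor$ and $N'=PM\ge N/2$.

For $c<N'$, let $v_l(c)$ be the slope of the dyadic block of length $2^l$ containing $c$. Let $d_l$ be the root mean square of $v_{l-1}-v_l$ over $c<N'$. These differences are orthogonal, so $\sum_{l=1}^{3R}d_l^2\le4w^2$ and $\sum_ld_l\le2w\sqrt{3R}$. By averaging, some $j\in(R,2R]$ satisfies
$$\sum_l2^{-|l-j|}d_l\le6w\sqrt{3/R}\le\eta. \tag{10}$$
Put $s=N'/2^j$. Then $s\ge P2^R\ge\max\{PR,N/M\}$, and $\eta2^j\ge1$.

We describe the offsets at multiples of $2^j$, rounded to multiples of $\eta2^j$, from coarse to fine. An integer $k$ can be written in $O(\log(2+|k|))$ bits. The mean of $|v_{3R}|$ is at most $2w\le\eta R$, so the offsets at multiples of $M$ take $O(PR)$ bits given $x_0$.

On a dyadic block $I$ of length $2^l$, the value $\Delta_I=|v_{l-1}-v_l|$ is constant. The midpoint offset is at distance $2^{l-1}\Delta_I$ from the chord. For $l>j$, it therefore takes $O(l-j+\Delta_I/\eta)$ bits given the endpoints. By (10), all midpoints together take
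$$\sum_{l>j}\frac{N'}{2^l}\,O\Big(l-j+\frac{d_l}\eta\Big)=O(s)\text{ bits}.$$

The mean distance from $x$ to its linear interpolation at multiples of $2^j$ is at most $\sum_{l\le j}2^{l-1}d_l\le\eta2^{j-1}$. So at least $N'/2$ offsets lie within $2\eta2^j$ of the rounded interpolation. Let $A$ be the set of rounds in this band, so that $|A|\le5\eta2^jN'$. Then $h=2^{1-j}\mathbf 1_A$ satisfies $\langle h,B\rangle\ge s$ and $\|h\|^2\le20\eta s$. □

**Lemma 9.** *In case (c), let $m=\lceil w^2/\eta^2\rceil$. If $N\ge2m$, the scheme is $(\eta,N/(2m))$-traceable.*

*Proof.* Use $s=\lfloor N/m\rfloor$ consecutive blocks of length $m$, and note that $1\le w\sqrt m\le\eta m$. For a block starting at $u$, we have $\mathbb E|x_c-x_u|\le\eta m$ whenever $u\le c\le u+m$.

Consider the average of $|x_c-x_u|$ over right endpoints, and its average over all $c<sm$. With probability at least $1/2$, both are at most $4\eta m$. In that case the endpoint offsets, rounded to multiples of $\eta m$, take $O(s)$ bits given $x_0$. Also, at least $sm/2$ offsets lie within $9\eta m$ of the rounded left endpoint of their block.

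The set $A$ of rounds in this band has size at most $19\eta m^2s$. So $h=(2/m)\mathbf 1_A$ satisfies $\langle h,B\rangle\ge s$ and $\|h\|^2\le76\eta s$. □

### D.4 PROOF OF THEOREM 2

Apply Lemmas 7 to 9 with $\eta=\beta/C_1$, followed by Lemma 6. This gives (3). If $N$ is too small for the relevant lemma, then $N/F\le1$ and (3) is trivial. Taking $\eta=\mu^2/C_1$ gives the $(\epsilon,\delta)$ statement.

For (4), in cases (a) and (b) we have $\sum_c|x_{c+1}-x_c|\le3wN$ with probability at least $1/2$. The number of such schedules is at most
$$K\,2^N\binom{\lfloor3wN\rfloor+N}{N}\le K(22w)^N.$$
One of them has probability at least $1/(2K(22w)^N)$. Apply (9) to this single schedule, using $\|B\|^2=N$ and $\log(2K)\le N$. □

## E TRADE-OFF ANALYSIS

**Proof of Theorem 3.** For the upper bounds, use Theorem 1 with $\gamma=1$. Since $\alpha\ge\log K$, we have $a\le1/K+C\beta$. Since $e^{10\beta}\le\sqrt K$, the condition $\ell_0\le K$ holds for $K\ge K_0$. Also $\ell_0=O(e^{11\beta})$, so the bounds on gaps and jitter follow.

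For the lower bounds, take a fully amplifying scheme, so that $\rho_\alpha\le2\beta N/K$. Let $w$ be one plus its slack, in either sense, or one plus its jitter. By (3) and $N\ge K$,
$$\frac1F\le\frac{2\beta+C\log K}K\le K^{-1/2}.$$
For $K\ge K_0$, this gives $w=\Omega(\beta\log K)$ in case (a) and $w=\Omega(\beta\sqrt{\log K})$ in case (b). Moreover $\rho_\alpha\le\beta N/4$, so (4) gives $w\ge e^{\beta/8}/(22e)$. □

**Proof of Corollary 2.** Taking $E$ to be the sure event in (9) gives $\rho_\alpha\ge\frac\beta2N^2/T=\beta N/(2K)$. Together with (3) for large $N$, this proves the lower bounds.

For the upper bounds, run Algorithm 1 inside a fixed window of $K'$ consecutive rounds of each cycle, where $K_0\le K'\le K$. Different clients may use different windows. For once-per-cycle schedules, (2) depends only on which offsets coincide, so Theorem 1 applies with $K'$ in place of $K$. It gives $\rho_\alpha/N\le2\beta/K'$, with slack $O(1+\beta\log K')$ and jitter $O(1+\beta\sqrt{\log K'})$.

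For a sufficiently small absolute constant $\kappa>0$, choose $K'=\min\{K,\lfloor e^{\kappa w/\beta}\rfloor\}$ in the first case and $K'=\min\{K,\lfloor e^{\kappa w^2/\beta^2}\rfloor\}$ in the second. The assumption $w\ge C$ ensures that $K'\ge K_0$ and that the slack or jitter is at most $w$. □
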